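# With shared inputs and bounded extra memory, the stabilizing policies of a stable linear network are as connected as its graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fail-safe learning deforms a distributed policy while keeping the closed loop stable, so it can only find policies that are connected to the initial one. We ask which policies these are when agents receive the states and past inputs of their neighbors, and no other message. Consider a connected graph and a stable linear plant with $n$ states and $m$ inputs, at least one per agent. We prove that every stabilizing linear policy of memory $\nu\ge2$ is joined to the zero policy through stabilizing policies of memory at most $(1+m/\ell)^\ell(n+m\nu)$, where $\ell$ is the number of leaves of a rooted spanning tree. On chains, rings and grids one can take $\ell=1$. If all agents have at least two inputs, it suffices to raise the memory of one agent to $2(n+m\nu)$. We also determine the first dimension in which the stabilizing set can have a hole that no amount of memory fills. On every non-complete connected graph, it equals the vertex connectivity, with agents weighted by their numbers of inputs. A three-agent example shows that neither input sharing nor plant stability can be dropped.

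## I. Introduction

A common way to improve a pre-stabilized network is to add a trainable policy that is stabilizing for all values of its parameters. Saccani, Massai, Furieri and Ferrari-Trecate [1] pose this problem under the information constraint

$$\mathbf u^{[i]}=\mathbf K^{[i]}(\mathbf x^{[\mathcal N_i]},\mathbf u^{[\mathcal N_i]}),\tag{1}$$

where $\mathcal N_i$ is the neighborhood of agent $i$. They require every training iterate to be feasible, and call this *fail-safe learning*. A continuous free parametrization has a connected image, so any other component of the feasible set is lost before training starts. Does the problem of [1] have such components?

If arbitrary internal messages are allowed, the internal model parametrization is complete [2], and scaling its free operator deforms any policy to zero. The architectures of [1], [2] use such messages. Constraint (1) does not provide for them, and the scaling need not preserve it. Convex descriptions are available under quadratic invariance [3]. For controllers that exchange only their commands, [4] gives an affine family of stabilizing laws, which depends on the coprime factorization chosen at the start.

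What is known about the topology suggests that components should be expected. Static decentralized stabilizing gains can form exponentially many of them [5], and even centralized full-order controllers can form two [6]. Higher-dimensional holes also matter, since they obstruct convex reformulations [7].

Constraint (1) has a feature that these works do not study: an agent hears the *inputs* of its neighbors. We show that this feature determines the answer. Our starting point is the idea of Corfmat and Morse [8], developed in [9], that generic local feedback can make a system stabilizable from a single station. These are existence and genericity results. To connect policies, we need the codimension of the exceptional set, and we need to limit the growth of the controller order as one station after another takes over.

*Contributions.* For stable linear plants and linear policies on a connected graph, we prove two results. First, every stabilizing policy of the form (1) can be reached from zero within an explicit memory bound (Theorem 1). The bound is polynomial if the graph has a spanning tree with a bounded number of leaves, or if all agents have at least two inputs. Second, let $\kappa$ be the input-weighted vertex connectivity. Every sphere of stabilizing policies of dimension below $\kappa$ can be contracted with bounded extra memory, and on every non-complete graph this fails in dimension $\kappa$ for some plant (Theorem 2). Neither result assumes quadratic invariance, controllability, or any condition on the zeros of the plant. For smooth nonlinear plants we obtain a local consequence.

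## Notation

The unit delay is $\lambda$, and $\mathbb D=\{\lambda\in\mathbb C:|\lambda|\le1\}$. Polynomials have real coefficients. The degree of a polynomial matrix is the largest degree of an entry, and $\|Q\|$ is the maximum over $\mathbb D$ of its spectral norm. We write $\mathbf e_k$ for a coordinate vector, $v_J$ for a subvector, and $\mathbb S^j$ for the $j$-sphere. In an undirected graph, $\mathcal N_i$ consists of $i$ and its neighbors. A leaf of a rooted tree is a vertex without children.

## II. Preliminaries

### A. Distributed systems and policies

Consider $N\ge2$ agents on an undirected graph $\mathcal G$, with dynamics

$$x^{[i]}_t=\sum_{j\in\mathcal N_i}A_{ij}x^{[j]}_{t-1}+B_iu^{[i]}_{t-1}+w^{[i]}_t .$$

Agent $i$ has $m_i$ inputs. The stacked state and input have dimensions $n$ and $m$, and the stacked matrices are $A$ and $B$.

**Assumption 1.** The graph is connected, $m_i\ge1$ for all $i$, and $A$ is Schur stable.

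A linear policy satisfying (1) is a recursion

$$D(\lambda)\mathbf u=\Gamma(\lambda)\mathbf x,\qquad D(0)=I,$$

where $D,\Gamma$ are polynomial matrices whose $(i,j)$ blocks vanish for $j\notin\mathcal N_i$. Taking left coprime descriptions puts any finite-dimensional linear time-invariant local controllers in this form, provided they are strictly causal in the shared inputs. We identify the policy with $\Theta=[\,I-D\ \ \Gamma\,]$, so that policies form a vector space. The *memory* of a policy, or of some of its rows, is the degree. A row is *state-free* if its $\Gamma$ part is zero.

A policy is *feasible* if the closed-loop recursion is exponentially stable, that is, if

$$L(\lambda)=\begin{bmatrix}D&-\Gamma\\-\lambda B&I-\lambda A\end{bmatrix}$$

is invertible on $\mathbb D$. This implies the $\mathcal L_2$ stability required in [1]. Under Assumption 1 it is equivalent to invertibility on $\mathbb D$ of

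$$M=D-\Gamma P,\qquad P=\lambda(I-\lambda A)^{-1}B.$$

Note that $M(0)=I$ and $\det L(0)=1$. The feasible policies of memory at most $\nu$ form an open subset $\mathcal F_\nu$ of a finite-dimensional space, and $0\in\mathcal F_\nu$.

### B. Problem formulation

We address two questions.

- **Q-1.** Is every element of $\mathcal F_\nu$ joined to $0$ by a path in some $\mathcal F_{\bar\nu}$, and what $\bar\nu$ suffices?
- **Q-2.** For which $j$ can every continuous map $\mathbb S^j\to\mathcal F_\nu$ be contracted to a point in some $\mathcal F_{\bar\nu}$?

Q-2 asks whether stabilizing policies prescribed on the boundary of a $(j+1)$-dimensional ball of design parameters can always be interpolated inside it.

We call the $m$ scalar inputs *channels*. A channel $k$ of agent $i$ *hears* the set $I_k$ of all channels of the agents in $\mathcal N_i$. Hearing is reflexive and symmetric. Let $\mathcal P$ be the space of real $m\times m$ matrices with $X_{kl}=0$ for $l\notin I_k$. For a set $S$ of channels, put $S^+=\bigcup_{k\in S}I_k$. Define

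$$\kappa=\min\Big\{\sum_{i\in\mathcal C}m_i:\ \text{removing the agents in }\mathcal C\text{ disconnects }\mathcal G\Big\},$$

with $\kappa=\infty$ for a complete graph. Then $\kappa\ge1$, and

$$|S^+|-|S|\ge\kappa\quad\text{if }S\ne\emptyset\text{ and }|S^+|<m.\tag{2}$$

Indeed, the agents that own channels in $S^+$ but none in $S$ separate the owners of $S$ from the remaining agents. If $\kappa<\infty$, equality holds when $S$ consists of the channels of one component left by a minimizing $\mathcal C$.

## III. Main result: connectivity of the feasible set

Assumption 1 holds throughout this section. A feasible policy whose rows are all state-free is joined to zero, with no extra memory, by

$$D(s\lambda)\mathbf u=0,\qquad s\in[0,1].\tag{3}$$

Our task is therefore to remove the state measurements without losing stability. An agent can give them up if it can detect the unstable modes of the rest of the loop from the inputs that it hears.

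### A. Handing the loop over to one agent

We begin with a dimension count. For $\mathbb K=\mathbb R$ or $\mathbb C$, let $\mathcal P_{\mathbb K}$ be the $\mathbb K$-span of $\mathcal P$. Codimension in $\mathcal P_{\mathbb C}$ means half the real codimension. We use two facts about semialgebraic sets [10]. Projection does not increase dimension, and the dimension of a set is at most that of its projection plus the largest dimension of a fiber.

**Lemma 1.**

(a) Let $Y\in\mathbb K^{m\times m}$. Let $\mathcal U$ be a semialgebraic set of nonzero vectors in an $s$-dimensional subspace of $\mathbb K^m$. Suppose that $J$ is a set of channels with $u_{I_l}\neq0$ for all $u\in\mathcal U$ and $l\in J$. Then

$$\{X\in\mathcal P_{\mathbb K}:\ ((Y+X)u)_J=0\text{ for some }u\in\mathcal U\}$$

has codimension at least $|J|-s+1$.

(b) Let $\Xi$ be semialgebraic of dimension $j$, and let $\Lambda\subset\mathbb D\setminus\{0\}$ be semialgebraic. For $(\xi,\lambda)\in\Xi\times\Lambda$, let $\mathcal B(\xi,\lambda)\subset\mathcal P_{\mathbb K}$ be a semialgebraic family of sets of codimension at least $c$, with $\mathbb K=\mathbb R$ for real $\lambda$ and $\mathbb K=\mathbb C$ otherwise. Suppose that $c\ge j+2$, or that $\Lambda$ is finite and $c\ge j+1$. Then, for all $(T_1,T_2)\in\mathcal P^2$ outside a nowhere dense set,

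$$\lambda T_1+\lambda^2T_2\notin\mathcal B(\xi,\lambda)\quad\text{for all }(\xi,\lambda).$$

*Proof.* (a) For fixed $u$, each $l\in J$ imposes a nontrivial affine equation on a different row of $X$. Up to scaling, $u$ has at most $s-1$ parameters.

(b) For $\lambda\ne0$, the real-linear map $(T_1,T_2)\mapsto\lambda T_1+\lambda^2T_2$ is onto $\mathcal P_{\mathbb K}$. The violating tuples $(\xi,\lambda,T_1,T_2)$ therefore form a set of dimension at most

$$\dim\mathcal P^2+\max\{j+1-c,\ j+2-2c\}.$$

For finite $\Lambda$ the bound is $\dim\mathcal P^2+j-c$. In both cases the projection to $\mathcal P^2$ has less than full dimension. ∎

Adding $\lambda T_1+\lambda^2T_2$ to $D$ respects (1) and adds the same matrix to $M$. This is how input sharing enters: these perturbations are available at every $\lambda\neq0$, whatever the zeros of the plant.

Let $K$ be a nonempty set of channels of one agent, and let $I_K$ be the set they hear. Write $C$ for the rows of $L$ indexed by $K$, and $R$ for all other rows, including those of the plant. We call $R$ *regular* if, for every $\lambda\in\mathbb D$:

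1. the rows of $M(\lambda)$ outside $K$ are linearly independent;
2. these rows annihilate no vector $u\ne0$ with $u_{I_K}=0$.

Both conditions hold at $\lambda=0$, and condition 1 holds for every feasible policy.

Fix $\lambda$ and consider perturbations $M(\lambda)+X$ with $X\in\mathcal P_{\mathbb K}$. If $u$ violates condition 2 and has support $S$, then $S^+\cap K=\emptyset$. Lemma 1(a) with $J=S^+$, together with (2), shows that

$$\text{condition 2 fails in codimension at least }\kappa+1.\tag{4}$$

If condition 1 fails, there is a left null vector whose support $S$ misses $K$. Then $|S^+|-|S|\ge\min\{\kappa,|K|\}$. Applying the lemma to the transpose shows that

$$\text{condition 1 fails in codimension at least }\min\{\kappa,|K|\}+1.\tag{5}$$

**Proposition 1.** Fix memory bounds $\nu_l\ge1$ for the channels, with a common value $\nu_K$ on $K$, and put $\Delta=n+\sum_l\nu_l$. Consider regular $R$ obeying these bounds.

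(a) There are state-free rows $C(R)$ of memory at most $\Delta$, depending continuously on $R$, such that $(C(R),R)$ is feasible.

(b) If $(C_0,R)$ is feasible and obeys the bounds, it is joined to $(C(R),R)$ by a feasible path on which $R$ is fixed and the rows in $K$ have memory at most $2\Delta$. The path depends continuously on $(C_0,R)$.

*Proof.* (a) Put $v=(u,x)$. A channel $l\notin K$ has a law $u_l=\theta_0x+\sum_{h=1}^{\nu_l}\lambda^h\theta_hv$. Realize it as

$$u_l=\theta_0x+z_1,\qquad z_h=\lambda(z_{h+1}+\theta_hv),\qquad z_{\nu_l+1}=0.$$

Together with the plant, these equations form a system

$$\bar x=\lambda(\bar A\bar x+\bar Bu_K),\qquad y=u_{I_K\setminus K}=\bar C\bar x\tag{6}$$

of order at most $\Delta$, with matrices continuous in $R$. For each $\lambda$, the map $(\bar x,u_K)\mapsto v$ is a linear bijection from the solutions of the state equation onto $\ker R(\lambda)$. On this kernel, $x=Pu$. Hence conditions 1 and 2 are the Hautus tests for stabilizability and detectability of (6).

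The Riccati equations with identity weights give gains $F,H$ for which $\bar A+\bar BF$ and $A_H=\bar A+H\bar C$ are Schur stable. The gains are continuous in $R$ by the implicit function theorem, since the linearized Riccati equation is a Stein equation with a stable matrix. Let $C(R)$ be the law

$$\det(I-\lambda A_H)\,u_K=\lambda F\operatorname{adj}(I-\lambda A_H)(\bar Bu_K-Hy).$$

It is state-free, satisfies (1), and has memory at most $\Delta$. For $\lambda\in\mathbb D$, this law and (6) imply $u_K=F\bar x$, and then $\bar x=0$. So $L(\lambda)$ has trivial kernel.

(b) Let $L_0$ be the loop matrix of $(C_0,R)$ and put $\chi_0=\det L_0$. Let $E$ have the columns $\mathbf e_k$, $k\in K$. The loop matrix of $(C,R)$, multiplied by $L_0^{-1}$, is block triangular with diagonal blocks $CL_0^{-1}E$ and $I$. Thus $(C,R)$ is feasible exactly when $CL_0^{-1}E$ is invertible on $\mathbb D$.

Put $C_1=C(R)$ and $V=C_1\operatorname{adj}(L_0)E$. Then $V$ is invertible on $\mathbb D$, $V(0)=I$, and $\deg V\le2\Delta-\nu_K$. Concatenate the paths

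$$V(s\lambda)C_0,\qquad(1-s)VC_0+s\chi_0C_1,\qquad\chi_0((1-s)\lambda)C_1,\qquad s\in[0,1].$$

Along them, $CL_0^{-1}E$ equals $V(s\lambda)$, $V$, and a zero-free scalar multiple of $V$, respectively. They satisfy (1) because all channels in $K$ receive the same signals. Their degree is at most $2\Delta$. ∎

### B. Paths with bounded memory

Applying Proposition 1 to each channel in turn may double the order $m$ times. The next theorem avoids this growth in two ways. Along a branch of a spanning tree, cancellations can be arranged so that the growth is additive. With enough inputs, a single handover suffices.

**Theorem 1.** Let Assumption 1 hold, let $\nu\ge2$, and put $\delta=n+m\nu$. Let $\Theta\in\mathcal F_\nu$.

(a) If $\mathcal G$ has a rooted spanning tree with $\ell$ leaves, then $\Theta$ is joined to $0$ by a path of feasible policies of memory at most

$$(1+m/\ell)^\ell\,\delta .$$

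In particular, memory $(m+1)\delta$ suffices if $\mathcal G$ has a Hamiltonian path.

(b) If $\kappa\ge2$ and agent $i$ has $m_i\ge2$, then $\Theta$ is joined to $0$ by a feasible path on which agent $i$ has memory at most $2\delta$ and all other agents have memory at most $\nu$. This applies to every agent of every connected graph if all agents have at least two inputs.

The proof is in Appendix A. The bounds do not depend on the stability margin of $\Theta$ or on the entries of $A$ and $B$.

**Corollary 1.** Let $\bar\nu$ be an applicable bound from Theorem 1, and put $\varrho(\Theta)=\min_{\mathbb D}\sigma_{\min}(L)$. For arbitrary policies $Q_h$ of memory at most $\bar\nu$, all iterates of

$$\Theta_0=0,\qquad\Theta_{h+1}=\Theta_h+\varrho(\Theta_h)\frac{Q_h}{1+\|Q_h\|}$$

are feasible. Every element of $\mathcal F_\nu$ is an iterate for some finite sequence $(Q_h)$.

*Proof.* The possible steps are exactly the policies of memory at most $\bar\nu$ and norm less than $\varrho(\Theta_h)$. They preserve invertibility of $L$. On the compact path given by Theorem 1, $\varrho$ has a positive minimum, so a sufficiently fine subdivision consists of such steps. ∎

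For the nonlinear setting of [1], a policy of memory $\nu$ computes $u_t^{[i]}$ as a function $k^{[i]}$ of $x^{[\mathcal N_i]}_{t-\nu},\dots,x^{[\mathcal N_i]}_{t}$ and $u^{[\mathcal N_i]}_{t-\nu},\dots,u^{[\mathcal N_i]}_{t-1}$.

**Corollary 2.** Let the plant dynamics and a policy $k$ of memory $\nu\ge2$ be $C^1$ and vanish at the origin. Suppose that the linearized plant satisfies Assumption 1 and that the closed loop is locally exponentially stable. Then $k$ is joined to zero through locally exponentially stabilizing policies satisfying (1), within the memory bounds of Theorem 1. The path is continuous for $C^1$ convergence on compact sets. If the plant is linear and $k$ is also $\mathcal L_2$ stabilizing, so is every policy on the path.

*Proof.* The policies $k_s=s^{-1}k(s\,\cdot)$ have the same linearization and converge to it as $s\to0$. This linearization is feasible, so Theorem 1 completes the path. For a linear plant, if $k$ has closed-loop map $\boldsymbol\Phi$, then $k_s$ has closed-loop map $\mathbf w\mapsto s^{-1}\boldsymbol\Phi(s\mathbf w)$. ∎

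### C. Families of policies

**Theorem 2.** Fix a connected graph and input dimensions $m_i\ge1$.

(a) For every plant satisfying Assumption 1, every $\nu\ge2$ and every $j<\kappa$, each continuous map $\mathbb S^j\to\mathcal F_\nu$ can be contracted to $0$ in $\mathcal F_{\bar\nu}$, where $\bar\nu=2^m(n+m\nu)$.

(b) If the graph is not complete, there is a plant on it with nilpotent $A$, and a continuous map $\mathbb S^\kappa\to\mathcal F_\nu$ for some $\nu$, that cannot be contracted in any $\mathcal F_{\bar\nu}$.

The proof is in Appendix B.

**Remark 1.** A ring of four vehicles with two inputs each has $\kappa=4$. For stable linear dynamics, stabilizing policies can therefore be interpolated over balls of up to four design parameters. For some dynamics this fails with five. Part (b) also shows that Theorem 1 is not explained by hidden convexity: for its plant and all large $\nu$, the set $\mathcal F_\nu$ is not homeomorphic to a convex set.

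**Remark 2.** As in [1], stability refers to each fixed policy on the path. The paths are constructed with knowledge of the whole model, and a given loss need not decrease along them.

## IV. Example

We show that the two main hypotheses are needed. The invariant used is a winding number, in the spirit of Brockett's use of the Cauchy index [11].

Take the chain $1-2-3$ with scalar inputs. Agent 1 owns $x_1$, agent 2 owns $x_2$, and agent 3 owns $x_3,x_4$. Omitting the noise, let

$$x_1^+=u_1,\quad x_2^+=-2x_2-4x_3+u_2,\quad x_3^+=x_2+2x_3,\quad x_4^+=u_3.\tag{7}$$

The matrix $A$ is nilpotent, and

$$Pu=\big(\lambda u_1,\ \lambda(1-2\lambda)u_2,\ \lambda^2u_2,\ \lambda u_3\big).$$

**Proposition 2.** In each of the following cases there are infinitely many feasible policies, no two of which are joined by a feasible path of any memory:

(a) the plant (7) without input sharing, that is, with $D$ diagonal throughout;

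(b) the unstable plant obtained by deleting $-2x_2-4x_3$ from (7), with input sharing.

*Proof.* (a) Every policy has $M_{13}=M_{31}=0$ and $M_{12}(1/2)=0$. For a feasible policy, $\zeta=M_{11}+\mathrm iM_{33}$ therefore has no zero on $[0,1/2]$, and $\operatorname{Re}\zeta(1/2)\ne0$. Continue its argument from $\arg\zeta(0)=\pi/4$. The integer $q$ defined by $|\arg\zeta(1/2)-q\pi|<\pi/2$ is constant along feasible paths.

Given $q\ge0$, define real polynomials $a,b$ by

$$a+\mathrm ib=(1+\mathrm i)(1+2\mathrm i\lambda)^{4q}.$$

They are coprime, $a(0)=b(0)=1$, and $a(1/2)=(-4)^q$. Consider the policy

$$a\,u_1=x_2,\qquad(1+\lambda d)u_2=\alpha x_1+\beta x_4,\qquad b\,u_3=x_3 .$$

It gives

$$\det M=ab+\lambda\big(d\,ab-\alpha\,\lambda(1-2\lambda)b-\beta\,\lambda^2a\big).$$

The polynomials $ab$, $\lambda(1-2\lambda)b$ and $\lambda^2a$ have no common root. Hence polynomials $d,\alpha,\beta$ can be chosen with $\det M=1$. The resulting policy is feasible and has invariant $q$.

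(b) Write the second input of the unstable plant as $u_2-2x_2-4x_3$. This is an invertible column operation on $L$ that restores the plant rows of (7). The Schur complement becomes $D\operatorname{diag}(1,1-2\lambda,1)-\Gamma P$. Its $(1,3)$ and $(3,1)$ entries vanish, and its $(1,2)$ entry vanishes at $1/2$ even for tridiagonal $D$. The same invariant is thus defined. Agent 2 can implement the substitution, so the policies of (a) again realize every $q\ge0$. ∎

By Theorem 1(a), once inputs are shared, each policy in part (a) of memory $\nu\ge2$ is joined to zero within memory $4(4+3\nu)$.

## V. Conclusions

For a stable linear network on a connected graph, letting agents hear their neighbors' inputs makes every stabilizing linear policy reachable by fail-safe steps, with extra memory bounded in terms of the dimensions alone. The weighted vertex connectivity is exactly the first dimension in which a topological obstruction can survive all increases of memory. We have not shown that the memory bounds are optimal. In particular, the bound of Theorem 1(a) is exponential on trees with many leaves and scalar inputs, and we do not know whether a polynomial one holds there. Global stability along the path for nonlinear plants also remains open.

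## Appendix

### A. Proof of Theorem 1

**Part (b).** Let $K$ consist of all channels of agent $i$. Consider the policies $s\Theta$, $s\in[0,1]$, which need not be feasible. By (4) and (5), regularity fails in codimension at least 3. Lemma 1(b) with $j=1$ gives an arbitrarily small policy $T$ of memory at most 2 such that the rows $R_s$ associated with $s\Theta+T$ are regular for every $s$.

For small $T$, the segments from $\Theta$ to $\Theta+T$ and from $T$ to $0$ are feasible. Apply Proposition 1 with $\Delta=\delta$. It joins $\Theta+T$ to $(C(R_1),R_1)$, gives the feasible path $(C(R_s),R_s)$, and joins $(C(R_0),R_0)$ to $T$.

**Part (a).** In the spanning tree, replace each agent by a chain of its channels. This gives a rooted tree on the $m$ channels, with $\ell$ leaves, in which adjacent channels hear each other. Let $\mathcal T_k$ consist of $k$ and its descendants. We process the channels depth first, each after all its children. Unprocessed rows will always have degree at most $\nu$.

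*The invariant.* Let $k$ be a processed channel with parent $p$. Each row in $\mathcal T_k$ will be state-free and involve only its own channel and its tree neighbors. These rows form a $|\mathcal T_k|\times(|\mathcal T_k|+1)$ matrix on the columns $\mathcal T_k\cup\{p\}$. Let $a_k$ be the determinant of its square block on $\mathcal T_k$, so that $a_k(0)=1$. Let $\omega^k$ be its kernel vector with $\omega^k_p=a_k$. By Cramer's rule, the entries of $\omega^k$ are the maximal minors, up to sign. We maintain two properties:

- **(I1)** $\deg\omega^k\le W_k$, for a weight $W_k$ specified below;
- **(I2)** $a_k$ is coprime to $\omega^k_k$ and to $a_l$ for every other processed child $l$ of $p$.

Let $q$ be unprocessed. The rows in the subtrees of its processed children $l$ have the kernel vector $\psi^q$ given by

$$\psi^q_q=\prod_la_l,\qquad\psi^q_{\mathcal T_l}=\omega^l_{\mathcal T_l}\prod_{l'\ne l}a_{l'} .$$

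If there are no such children, $\psi^q$ is the scalar 1. The entries of $\psi^q$ are again signed maximal minors, of degree at most $\sum_lW_l$. By (I2),

$$\text{the entries of }\psi^q\text{ at }q\text{ and at its processed children have no common root.}\tag{8}$$

Thus these rows have full rank at every $\lambda$, and $\psi^q(\lambda)$ spans their kernel on the columns concerned. We extend $\psi^q$ by zero to the other channels.

Now let $k$ be the next channel. Suppose first that it has a parent $p$. Write $\psi=\psi^k$, and let $W$ be the sum of the weights of the children of $k$. Let $\Delta$ be $\delta$ plus the weights of the maximal processed subtrees outside $\mathcal T_k$. Let $Z$ consist of all rows of $L$ outside $\mathcal T_k$, including the plant rows. By Laplace expansion and (I1), every maximal minor of $Z$ has degree at most $\Delta$, and $\deg\det L\le\Delta+W$. These bounds hold for any unprocessed rows of degree at most $\nu$.

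*Step 1: general position.* Let $U$ be the set of unprocessed channels other than $k$. It is connected in the tree and contains $p$. We perturb only the rows in $U$ so that

$$\big(M(\lambda)^{-1}\mathbf e_k\big)_{\mathcal T_k\cup\{p\}}\ne0\quad\text{for all }\lambda\in\mathbb D.\tag{9}$$

This holds at $\lambda=0$. If it fails elsewhere, then $u=M^{-1}\mathbf e_k$ satisfies

$$u=\sum_{q\in U}t_q\psi^q(\lambda)\neq0,\qquad u_p=0,\qquad(Mu)_U=0.$$

Fix the nonempty set $S=\{q:t_q\ne0\}$. By (8), every channel in $S$ hears a nonzero entry of $u$. Lemma 1(a) gives codimension at least 1.

Outside a finite set of $\lambda$, all the numbers $\psi^q_q(\lambda)$ are nonzero. Then $p\notin S$, and $u_q\ne0$ for $q\in S$. Since $U$ is connected, some channel in $U\setminus S$ also hears a nonzero entry, and the codimension is at least 2.

Both cases of Lemma 1(b) now apply with $j=0$. The conditions involve only the rows of the perturbation in $U$, so we may set its other rows to zero. We obtain (9) after an arbitrarily short feasible segment.

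*Step 2: the cofactors.* Put $\chi=\det L$ and $c=\operatorname{adj}(L)\mathbf e_k$. Replacing row $k$ of $L$ by a row $r$ makes the determinant equal to $rc$. Split $Z$ into its columns $Z_1$ in $\mathcal T_k$ and the remaining square block $Z_2$. Put $\gamma=\det Z_2$, so that $\gamma(0)=1$ and $\deg\gamma\le\Delta$.

Block triangularity gives $c_k=\gamma\psi_k$. All rows other than $k$ annihilate $c$. Hence $c$ equals $\gamma\psi$ on $\mathcal T_k$ and $-\operatorname{adj}(Z_2)Z_1\psi$ on the other coordinates. The entries of $\operatorname{adj}(Z_2)Z_1$ are signed maximal minors of $Z$. Therefore $\eta=c_p$ has degree at most $\Delta+W$. By (9), the polynomial $g=\gcd(\gamma,\eta)$, normalized by $g(0)=1$, has no root in $\mathbb D$.

*Step 3: the new row.* The polynomials $\gamma/g$ and $\lambda\eta/g$ are coprime. Bézout's identity and division with remainder give $a,\beta$ with

$$a\gamma+\beta\eta=g\chi,\qquad\beta(0)=0,\qquad\deg\beta\le\deg(\gamma/g)\le\Delta .$$

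It follows that $a(0)=1$ and $\deg a\le\max\{\deg\chi,\deg\eta\}\le\Delta+W$.

By (8) and $\psi_k(0)=1$, we can next solve

$$\phi_k\psi_k+\sum_{l\text{ child of }k}\phi_l\psi_l=a,\qquad\phi_l(0)=0\ \text{ for each child }l.\tag{10}$$

Fix Bézout coefficients, multiply them by $a$, and reduce each child's $\phi_l/\lambda$ modulo $\psi_k$. The resulting solution is linear in $a$. It has $\phi_k(0)=1$, $\deg\phi_l\le\deg\psi_k\le W$ for the children, and $\deg\phi_k\le\max\{\deg a,W\}$.

The new row $k$ has the entries $\phi$ at $k$ and its children, the entry $\beta$ at $p$, and zeros elsewhere. It gives the determinant $a\gamma+\beta\eta=g\chi$.

To reach it, first multiply the old row by $g(s\lambda)$, with $s$ going from 0 to 1. Then follow the segment to the new row, on which the determinant is constantly $g\chi$. Both parts are feasible, and row $k$ has degree at most

$$\max\{\nu+\Delta,\ \Delta+W\}\le2\Delta+W.\tag{11}$$

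*Step 4: restoring the invariant.* Now $a_k=a$ and $\omega^k=(-\beta\psi,\ a)$. Thus (I1) holds with

$$W_k=\Delta+W.$$

This is where doubling is avoided. The new row can have degree $\Delta+W$, yet the bound on the minors increases only by $\Delta$.

If $\beta=0$, replace it by a small nonzero multiple of $\lambda$. Then replace $a$ by $a+\varepsilon\lambda$ and update $\phi$ through (10). For all but finitely many $\varepsilon$, the new $a$ is coprime to $\beta\psi_k$ and to the $a_l$ of the processed siblings. Sufficiently small changes preserve feasibility and all the degree bounds. This gives (I2).

*The root.* Here $Z$ consists of the plant rows and $\gamma=\det(I-\lambda A)$, which has no root in $\mathbb D$. Carry out Step 3 with $g=\gamma$, $a=\chi$ and no entry $\beta$. The bound (11) still holds. All rows are now state-free, and (3) completes the path.

*The memory count.* Call $\delta$ plus the weights of all maximal processed subtrees the *budget*, giving the root the weight $\Delta+W$ as well. Define

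$$\mu_k=1+\prod_{l\text{ child of }k}\mu_l .$$

We claim that processing $\mathcal T_k$ multiplies the budget by $\mu_k$. The budget starts at $\Delta$. By induction it equals $\Delta+W=\Delta\prod_l\mu_l$ after the children, and then $2\Delta+W=\Delta\mu_k$ after $k$. By (11), the memory never exceeds the final budget $\mu_{\rm root}\delta$.

The same recursion counts the subsets of $\mathcal T_k$, including the empty one, in which no vertex is a proper ancestor of another. The tree can be partitioned into $\ell$ descending chains, of sizes $c_1,\dots,c_\ell$ with sum $m$. Such a subset meets each chain at most once. Therefore

$$\mu_{\rm root}\le\prod_{h=1}^{\ell}(1+c_h)\le(1+m/\ell)^\ell .\qquad\blacksquare$$

### B. Proof of Theorem 2

We view spheres as boundaries of simplices. A continuous map from a sphere into an open subset of a finite-dimensional space is homotopic within that subset to a piecewise affine map, which is semialgebraic.

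**Part (a).** We make rows $k=1,\dots,m$ state-free in turn. Suppose that the first $k-1$ rows are state-free throughout the family. Let $\Delta_k$ be $n$ plus the sum of the current memory bounds, so that $\Delta_1=n+m\nu$.

Make the family piecewise affine within the space of policies having these bounds and these state-free rows. Since $\kappa+1\ge j+2$, (4) and Lemma 1(b) give one small perturbation of $D$ after which condition 2 holds for $K=\{k\}$ on the whole family. Condition 1 holds by feasibility.

Proposition 1 then makes row $k$ state-free by a homotopy of memory at most $2\Delta_k$. The new row has memory at most $\Delta_k$, so $\Delta_{k+1}\le2\Delta_k$. The memory never exceeds $2\Delta_m\le2^m\Delta_1$. Finally, (3) contracts the family to zero.

**Part (b).** *The plant.* Agent $i$ has states $r^i\in\mathbb R^{m_i}$ and $x^{ij}\in\mathbb R^{m_j}$ for $j=1,\dots,N$. Omitting the noise, let

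$$r^i_t=u^{[i]}_{t-1},\qquad x^{ii}_t=u^{[i]}_{t-1}-2r^i_{t-1},\qquad x^{ij}_t=x^{i'j}_{t-1}\quad(j\ne i),$$

where $i'$ is the next agent on a shortest path from $i$ to $j$. The matrix $A$ is nilpotent and respects the graph. With $d$ the graph distance, the responses to the inputs are

$$r^i=\lambda u^{[i]},\qquad x^{ij}=\lambda^{1+d(i,j)}(1-2\lambda)u^{[j]}.\tag{12}$$

Hence $P(1/2)$ is block diagonal, and every feasible policy has $M(1/2)\in\mathcal P\cap GL_m(\mathbb R)$.

*The obstruction.* Choose $S$ attaining equality in (2), and put $s=|S|$. Let $\mathcal Z$ be the set of real invertible matrices whose columns in $S$ are supported in $S^+$. It contains $\mathcal P\cap GL_m(\mathbb R)$. Taking the $S^+\times S$ block maps $\mathcal Z$ continuously to the space $\mathrm{St}$ of real $(s+\kappa)\times s$ matrices of rank $s$.

We use the following classical fact [12, §25.6], transferred from orthonormal frames by Gram–Schmidt. Fix $s-1$ orthonormal columns, and let the remaining column range over the unit sphere $\mathbb S^\kappa$ of their orthogonal complement. The resulting map $\mathbb S^\kappa\to\mathrm{St}$ is not null-homotopic. It suffices to construct a sphere of feasible policies for which the block of $M(1/2)$ is homotopic to this map.

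*A sphere of matrices.* Pick $a\in S$ and $b\notin S^+$. Write $H_v=I-2vv^\top/|v|^2$. For unit vectors $\xi$ supported on $\{a,b\}\cup(S^+\setminus S)$ with $\xi_b\ge0$, put

$$X_0(\xi)=H_{\xi+\mathbf e_b}H_{\mathbf e_a+\mathbf e_b}.$$

Then $X_0(\xi)\mathbf e_a=\xi$, the matrix $X_0(\xi)$ fixes $\mathbf e_l$ for $l\in S\setminus\{a\}$, and $X_0(\mathbf e_a)=I$. The equator $\xi_b=0$ is a copy of $\mathbb S^\kappa$. On it, $X_0$ takes values in $\mathcal Z$ and induces the classical map above. It is also homotopic to the constant $I$ in $GL_m(\mathbb R)$, because it extends to the hemisphere.

*Making the matrices sparse.* We deform this sphere within $\mathcal Z$ into $\mathcal P$, one row at a time. Suppose that the rows before $k$ have the required support. Make the family $X$ piecewise affine, keeping these supports and the zero block that defines $\mathcal Z$.

The sphere has dimension $\kappa$. By the count (4), which holds for arbitrary matrices, a small generic translation by an element of $\mathcal P$ ensures that $v=X^{-1}\mathbf e_k$ has $v_{I_k}\ne0$ everywhere on the sphere. Let $v'$ agree with $v$ on $I_k$ and vanish elsewhere. Move row $k$ along the segment to $v'^\top/|v'|^2$. Its product with $v$ remains 1, so the determinant is unchanged. Both ends of the segment respect the zero block.

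After $m$ steps we obtain $X:\mathbb S^\kappa\to\mathcal P\cap GL_m(\mathbb R)$, homotopic to $X_0$ within $\mathcal Z$.

*Realization by policies.* Subdivide a homotopy from $I$ to $X$ in $GL_m(\mathbb R)$. This writes $X(\xi)$ as a finite ordered product $\prod_h(I+Y_h(\xi))$, with continuous $Y_h$ of norm less than $2^{-N}$. Put

$$M_\xi=\prod_h\big(I+(2\lambda)^NY_h(\xi)\big),\qquad D_\xi=I+(2\lambda)^N(X(\xi)-I).$$

The matrix $M_\xi$ is invertible on $\mathbb D$, and $D_\xi$ satisfies the information constraint. Both equal $X(\xi)$ at $\lambda=1/2$, and their difference is divisible by $\lambda^N(1-2\lambda)$.

Since $1+d(i,j)\le N$, (12) gives a block diagonal polynomial matrix $\Gamma_\xi$ with $\Gamma_\xi P=D_\xi-M_\xi$. It is continuous in $\xi$ and has bounded degree. The policies $(D_\xi,\Gamma_\xi)$ are feasible and have $M(1/2)=X(\xi)$. A contraction of this sphere in any $\mathcal F_{\bar\nu}$ would contract the classical map in $\mathrm{St}$, which is impossible. ∎
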